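\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tm}{\theta_{\min}}
\newcommand{\trcov}{\operatorname{tr}[\operatorname{cov}(\hat s)]}

\begin{document}

\title{A Short Proof of Reliable Sparsity Pattern Recovery in the Noisy Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic task in compressed sensing is to locate the $k$ nonzero entries of a vector in $\R^p$ from noisy linear measurements. Hormati, Karbasi, Mohajer and Vetterli measured the error of this task by the $\ell_2$ distance between the true and the estimated positions. They showed that $\Theta(k\log\frac{p-k}{k})$ Gaussian measurements drive the error of the maximum likelihood estimator to zero when the nonzero entries exceed a constant multiple of the noise level.

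In this paper, we prove their theorem in two short steps. First, we bound the probability of choosing a given wrong support by a product of two Gaussian integrals. Then, we average over a single column of the measurement matrix. The argument needs no concentration inequality, no eigenvalue estimate and no classification of supports by their overlap. It holds at finite dimensions, allows any positive constant in the assumption on the entries, and shows that one random matrix serves all signals simultaneously. The same integrals also give the Hammersley-Chapman-Robbins bound, the necessary conditions and the fixed-matrix performance bound of that work.
\end{abstract}

\section{Introduction}
Compressed sensing aims at reconstructing a vector $\theta\in\R^p$ with $k\ll p$ nonzero entries from a few linear measurements~\cite{Donoho,CRT}. The hard part is to find the positions of these entries, since their values can then be fitted by least squares. When the measurements carry noise of variance $\sigma^2$, the number $m$ of measurements that is needed depends on $p$, on $k$ and on the smallest nonzero magnitude $\tm$.

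Hormati, Karbasi, Mohajer and Vetterli~\cite{HKMV} treat the ordered list of positions as a parameter to be estimated in the $\ell_2$-norm. They bound the error from below by the Hammersley-Chapman-Robbins (HCR) inequality, and from above by analyzing the maximum likelihood estimator (MLE). Their analysis culminates in the following result, which we call the main theorem~\cite[Theorem~5]{HKMV}: \emph{for a standard Gaussian matrix and $\tm^2/\sigma^2$ above a constant, $m=\Theta(k\log\frac{p-k}{k})$ measurements make the $\ell_2$ support error vanish as $p\to\infty$.} Their proof takes the constant to be $8$.

In this paper, we give a direct proof that works for every positive constant. It rests on two observations. First, a wrong subspace can be selected only if it is at least as close to the observation as the noiseless measurement vector is. This condition involves a single projection, and the noise enters it through two independent terms. Second, a wrong support misses at least one true column, and this column alone separates it from the truth, whatever the other coefficients are. The first observation gives Lemma~\ref{lem:pair}, and the second turns it into Theorem~\ref{thm:main}. These two short arguments are the entire proof.

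Section~\ref{sec:previous} compares this proof with earlier ones, and Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:hcr} treats the lower bounds of~\cite{HKMV}; it is included for completeness and is not used afterwards. Section~\ref{sec:ml} analyzes the MLE and proves the main theorem. Our Theorems~\ref{thm:hcr}--\ref{thm:main} correspond to Theorems~2--5 of~\cite{HKMV}.

\section{Previous Work}
\label{sec:previous}
Sufficient conditions of this order, and sharper ones, are well established; see~\cite{GZF,GA} for recent results on correlated matrices. We review here the proofs that are closest to ours.

The proof in~\cite{HKMV} first bounds the error of the MLE through the incomplete Gamma function, assuming that all wrong subspaces are far from the signal. It verifies this assumption with a chi-square deviation inequality, a count of the supports at each overlap with the true one, and a maximization over the overlap in two regimes. The earlier analysis of Wainwright~\cite{Wainwright} uses the same count, together with a conditioning on the noise and tail bounds for central and noncentral chi-square variables.

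Ak\c{c}akaya and Tarokh~\cite{AT} study a joint typicality decoder. They note that every residual is a scaled chi-square variable, separate the residuals by a threshold, and apply tail bounds on both sides of it. For constant $\tm$, their sum over overlaps can be dropped. Even this shortened argument needs the threshold and the two tail bounds, and it concerns one signal fixed before the matrix is drawn. Aeron, Saligrama and Zhao~\cite{ASZ} obtain a guarantee for all signals at once, for $k/p\le0.04$, by controlling the smallest singular values of the submatrices with $2k$ columns.

The closest proof is that of Rahnama Rad~\cite{Rad}, from which we take the plan of averaging a Chernoff bound over the matrix. He shows that a support with $\ell$ wrong positions, whose subspace is at distance $d$ from the noiseless measurements, is selected with probability at most
\begin{equation}
\label{eq:rad}
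\exp\Big(\frac{\ell}{2}-\frac{3-2\sqrt2}{2}\,\frac{d^2}{\sigma^2}\Big).
\end{equation}
This requires the moment generating function of an indefinite quadratic form, the pairing of the eigenvalues of a difference of two projections, and estimates of a determinant and an inverse. A convexity analysis of the sum over overlaps follows. Our proof has none of these steps.

The devices we use instead have their own history. Taking the square root of a likelihood ratio is the Bhattacharyya method, used for model selection in~\cite{BC}. Martin, Mess and Walker~\cite{MMW} control fractional posteriors in sparse regression by bounds of the same shape as Lemma~\ref{lem:pair}. To our recollection, the factorization into a normal and a chi-square integral also occurs in that line of work, e.g.,~\cite{LYBM}, and we claim no priority for it. Replacing a singular value by the distance from one column to the span of the others is familiar from random matrix theory~\cite{RV}. Our contribution is the observation that these devices together prove the main theorem, uniformly in the signal, with no further estimate.

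\section{Problem Statement}
\label{sec:problem}
Let $1\le k<p$, and let $\theta\in\R^p$ have exactly $k$ nonzero entries. Its support $s$ is the vector of their positions in increasing order, which we also regard as a set. The class $C(\tm)$ consists of all such signals with $|\theta_i|\ge\tm$ for $i\in s$. We observe
\begin{equation*}
y=x+\epsilon,\qquad x=\Phi\theta,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_m),
\end{equation*}
where $\Phi\in\R^{m\times p}$ is known and has columns $\phi_1,\dots,\phi_p$. We call $\Phi$ standard Gaussian if its entries are i.i.d.\ $\mathcal N(0,1)$ and independent of $\epsilon$. For an estimator $\hat s$ and a given matrix, define
\begin{equation*}
R(\theta)=\E_\epsilon\|\hat s-s\|^2,\qquad R^*=\sup_{\theta\in C(\tm)}R(\theta).
\end{equation*}
Note that $\trcov\le R(\theta)$, with equality for unbiased estimators. Recovery is \emph{reliable} if $R^*\to0$ in probability as $p\to\infty$.

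For an index set $t$, let $P_t$ be the orthogonal projection onto the span of $\{\phi_j:j\in t\}$, and put $P_t^\perp=I-P_t$ and $d_t=\|P_t^\perp x\|$. Supports always have size $k$, so any two of them satisfy $\|s-t\|^2<kp^2$. Logarithms are natural. In all proofs we rescale so that $\sigma=1$.

We use two elementary integrals. If $g\sim\mathcal N(0,I_m)$, $h\in\R^m$, $P$ is an orthogonal projection of rank $r$, and $a<1/2$, then
\begin{equation}
\label{eq:gauss}
\E\, e^{\langle h,g\rangle}=e^{\|h\|^2/2},\qquad
\E\, e^{a\|Pg\|^2}=(1-2a)^{-r/2}.
\end{equation}

\section{Hammersley-Chapman-Robbins Bound}
\label{sec:hcr}
Both lower bounds compare $\theta$ with a second signal $\theta'$, whose support we denote by $t$. Put $h=\Phi(\theta'-\theta)$. Expectations under $\theta'$ are obtained from those under $\theta$ by inserting the likelihood ratio $\Lambda=\exp(\langle h,\epsilon\rangle-\|h\|^2/2)$. By~\eqref{eq:gauss},
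\begin{equation*}
\E\Lambda=1,\qquad \E(\Lambda-1)^2=e^{\|h\|^2}-1,\qquad \E\sqrt\Lambda=e^{-\|h\|^2/8}.
\end{equation*}

\subsection{Performance Lower Bound}
We begin with the classical argument of~\cite{Hammersley,CR}, written out for this model.

\begin{theorem}
\label{thm:hcr}
Fix any $\Phi$. If $\hat s$ is unbiased for all signals with exactly $k$ nonzero entries, then
\begin{equation*}
\trcov\ge\max_{t\ne s}\frac{\|s-t\|^2}{e^{d_t^2/\sigma^2}-1},
\end{equation*}
where a fraction with zero denominator is read as $+\infty$.
\end{theorem}

\begin{IEEEproof}
We may assume that the left side is finite. Unbiasedness gives $t-s=\E[(\hat s-s)(\Lambda-1)]$. By the Cauchy-Schwarz inequality, $\|t-s\|^2\le\trcov\,(e^{\|h\|^2}-1)$. Now let $\Phi\theta'$ tend to $P_tx$, keeping the $k$ coefficients of $\theta'$ nonzero.
\end{IEEEproof}

\subsection{Necessary Conditions}
Using $\sqrt\Lambda$, as in Le Cam's two-point method~\cite{LeCam}, gives the necessary conditions without assuming unbiasedness.

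\begin{theorem}
\label{thm:nec}
Let $\Phi$ be standard Gaussian and $M=\sigma^2\log(p-k)/\tm^2$. Every estimator has $R^*\ge1/4$ almost surely if $m<k$, and with probability at least $1-e^{-M/2}$ if $m<M$. Hence recovery is unreliable when $1\le m<\max\{k,M\}$.
\end{theorem}

\begin{IEEEproof}
For $\theta,\theta'\in C(\tm)$, the triangle and Cauchy-Schwarz inequalities give
\begin{equation*}
\|s-t\|\,e^{-\|h\|^2/8}\le\E\big[(\|\hat s-s\|+\|\hat s-t\|)\sqrt\Lambda\,\big]
\le\sqrt{R(\theta)}+\sqrt{R(\theta')}\le2\sqrt{R^*}.
\end{equation*}
Take $s=(1,\dots,k)$, $t=(1,\dots,k-1,p)$ and $\theta_k=\theta'_p=\tm$. Since $\|s-t\|=p-k$, it suffices to arrange that $\|h\|^2\le8\log(p-k)$.

If $m<M$, set the first $k-1$ coefficients of both signals to $\tm$. Then $\|h\|^2=2\tm^2Z$ with $Z\sim\chi^2(m)$. Markov's inequality and~\eqref{eq:gauss} give $\Pr(Z>4M)\le e^{-M}\E e^{Z/4}=2^{m/2}e^{-M}\le e^{-M/2}$.

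If $m<k$, the first $k-1$ columns span $\R^m$ almost surely, so the first $k-1$ coefficients can be chosen to make $h=0$. Adding the same large number to these coefficients in both signals preserves $h$ and places the signals in $C(\tm)$.
\end{IEEEproof}

\section{Achievability}
\label{sec:ml}
We first bound the error of the MLE for an arbitrary matrix, and then average over the Gaussian ensemble.

\subsection{MLE Performance}
From now on $\hat s$ is the MLE, that is, a support $t$ minimizing $\|P_t^\perp y\|$, with ties broken by a fixed rule. Since $P_s^\perp y=P_s^\perp\epsilon$ has norm at most $\|\epsilon\|$,
\begin{equation}
\label{eq:basic}
\hat s=t\quad\Longrightarrow\quad\|P_t^\perp x+P_t^\perp\epsilon\|\le\|\epsilon\|.
\end{equation}
This is all we need to know about the estimator.

\begin{lemma}
\label{lem:pair}
For every matrix $\Phi$ and every support $t$,
\begin{equation*}
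\Pr(\hat s=t)\le2^{k/2}\,e^{-d_t^2/(8\sigma^2)}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:pair}.
\end{IEEEproof}

The exponents in Lemma~\ref{lem:pair} and Theorem~\ref{thm:hcr} differ by a factor of $8$. This is the 9~dB gap of~\cite{HKMV}, here for each wrong support separately.

Lemma~\ref{lem:pair} suffices for the main theorem. Before turning to it, we note that~\eqref{eq:basic} also gives the fixed-matrix bound of~\cite{HKMV}. We keep the half-distance argument of that paper and replace its Gamma function estimates by~\eqref{eq:gauss}. Let $\beta=\min_{t\ne s}d_t^2/(4m\sigma^2)$ and $c(\beta)=(e^{\beta-1}/\beta)^{1/(2\beta)}$.

\begin{theorem}
\label{thm:ml}
If $\beta>1$, then $\trcov<kp^2c(\beta)^{-\beta m}$. If in addition $m\ge(1+\varepsilon)\log p/(\beta\log c(\beta))$ for a fixed $\varepsilon>0$, then $\|\E\hat s-s\|_\infty\le p^{-\varepsilon}$, so the MLE is asymptotically unbiased.
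\end{theorem}

\begin{IEEEproof}
If $\hat s=t\ne s$, then~\eqref{eq:basic} gives $d_t\le2\|\epsilon\|$, and so $\|\epsilon\|^2\ge\beta m$. Markov's inequality and~\eqref{eq:gauss} with $2a=1-1/\beta$ yield
\begin{equation*}
\Pr(\hat s\ne s)\le e^{-a\beta m}(1-2a)^{-m/2}=c(\beta)^{-\beta m}.
\end{equation*}
Both claims follow, because $\|\hat s-s\|^2<kp^2$ and $\|\hat s-s\|_\infty<p$.
\end{IEEEproof}

The bound in~\cite{HKMV} is larger by a factor $m/2$ and is derived for even $m$.

\subsection{Sufficient Conditions}
We now prove the main theorem, in a non-asymptotic form.

\begin{theorem}
\label{thm:main}
Let $\Phi$ be standard Gaussian, let $\tm^2/\sigma^2\ge\gamma>0$, and put $L=k\log(ep/k)$. If
\begin{equation}
\label{eq:m}
m\ge2k+\frac{14L}{\log(1+\gamma/4)},
\end{equation}
then the MLE satisfies $\E_\Phi R^*\le p^{-2}$.
\end{theorem}

\begin{IEEEproof}
For each ordered pair of distinct supports $(s,t)$, fix an index $i\in s\setminus t$. Let $V$ be the span of the columns indexed by $(s\cup t)\setminus\{i\}$, and let $D_{s,t}$ be the distance from $\phi_i$ to $V$. For every $\theta\in C(\tm)$ with support $s$, the space $V$ contains both $P_tx$ and $x-\theta_i\phi_i$. Therefore $d_t\ge|\theta_i|D_{s,t}\ge\sqrt\gamma\,D_{s,t}$, and Lemma~\ref{lem:pair} gives
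\begin{equation*}
R^*\le kp^2\,2^{k/2}\sum_{(s,t)}e^{-\gamma D_{s,t}^2/8}.
\end{equation*}
The column $\phi_i$ is independent of $V$, and $\dim V^\perp\ge m-2k$. By~\eqref{eq:gauss} and~\eqref{eq:m}, each term of the sum has mean at most $(1+\gamma/4)^{-(m-2k)/2}\le e^{-7L}$. Finally, $k2^{k/2}\le e^k\le e^L$ and $p\le\binom pk\le e^L$, so
\begin{equation*}
\E_\Phi R^*\le k2^{k/2}\,p^2\binom pk^2e^{-7L}\le e^{-2L}\le p^{-2}.
\end{equation*}
\end{IEEEproof}

For constant $\gamma$, the right side of~\eqref{eq:m} is $\Theta(k\log(ep/k))$. It is thus $\Theta(p)$ for $k=\Theta(p)$ and $\Theta(k\log(p/k))$ for $k=o(p)$. Whenever $k\le\alpha p$ with a fixed $\alpha<1/2$, it is $\Theta(k\log\frac{p-k}{k})$, the form stated in~\cite{HKMV}. Such a restriction is implicit in that form, which vanishes at $k=p/2$.

The conclusion does not depend on how the convergence of the error is interpreted. Since $\sum_p p^{-2}<\infty$, we have $R^*\to0$ both in mean and almost surely, and the same holds for the squared bias and the variance. Moreover, $\Pr(\hat s\ne s)\le R(\theta)$. By the Borel-Cantelli lemma, along any sequence of signals in $C(\tm)$, almost surely $\hat s=s$ for all large $p$.

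\emph{Remark:} The simplification loses nothing against the pairwise bound~\eqref{eq:rad}. Since $\|P_s^\perp\epsilon\|\le\|P_{s\cap t}^\perp\epsilon\|$, the right side of~\eqref{eq:basic} may be replaced by $\|P_{s\cap t}^\perp\epsilon\|$. In Appendix~\ref{app:pair}, this replaces $P_t\epsilon$ by $(P_t-P_{s\cap t})\epsilon$. The latter projection still annihilates $P_t^\perp x$, and its rank is at most $\ell=|t\setminus s|$. The same computation gives
\begin{equation*}
\Pr(\hat s=t)\le2^{\ell/2}e^{-d_t^2/(8\sigma^2)},
\end{equation*}
which improves both constants in~\eqref{eq:rad}.

\section{Conclusions}
We gave a short proof that $\Theta(k\log(ep/k))$ Gaussian measurements suffice for reliable $\ell_2$-norm support recovery whenever $\tm/\sigma$ is bounded below. Comparing a wrong residual with the noise itself makes the Chernoff bound factor into two elementary integrals. Keeping one missed column removes the dependence on the coefficients, so that a plain sum over pairs of supports covers the whole signal class.

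\appendices
\section{Proof of Lemma~\ref{lem:pair}}
\label{app:pair}
Put $h=P_t^\perp x$, so that $\|h\|=d_t$. Squaring~\eqref{eq:basic} and cancelling $\|P_t^\perp\epsilon\|^2$ shows that $\hat s=t$ implies
\begin{equation*}
W=\|P_t\epsilon\|^2-2\langle h,\epsilon\rangle-d_t^2\ge0.
\end{equation*}
Since $P_th=0$, the jointly Gaussian quantities $P_t\epsilon$ and $\langle h,\epsilon\rangle$ are independent. As $P_t$ has rank at most $k$, \eqref{eq:gauss} gives
\begin{equation*}
\Pr(\hat s=t)\le\E e^{W/4}
=\E e^{\|P_t\epsilon\|^2/4}\cdot\E e^{-\langle h,\epsilon\rangle/2}\cdot e^{-d_t^2/4}
\le2^{k/2}e^{d_t^2/8}e^{-d_t^2/4}=2^{k/2}e^{-d_t^2/8}.
\tag*{$\blacksquare$}
\end{equation*}

\end{document}
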